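# The Fermion Determinant at Nonzero Baryon Chemical Potential for a Complex Number of Flavors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirac spectrum of Osborn's random matrix model of QCD at nonzero chemical potential has been obtained from a generating function with $n$ pairs of quarks and conjugate quarks, evaluated at integer $n$. We compute this function for complex $n$. For nonzero valence mass, any topological charge and any number of dynamical flavors, it is an explicit Fredholm determinant, both at finite matrix size and in the microscopic limit. It obeys the Toda lattice equation for complex $n$, and the regularized bosonic partition function is its residue at $n=-1$. This makes the replica limit an ordinary limit. For positive quark mass we obtain the joint limit law of the modulus and phase of the fermion determinant, in the quenched theory and with any integer number of phase quenched flavors. At zero mass and zero topological charge, the quenched average phase factor is exactly a ratio of two spin correlations of the two-dimensional Ising model.

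## I. Introduction

At nonzero baryon chemical potential the QCD Dirac operator is non-Hermitian and its determinant is complex. In the microscopic domain both effects can be studied in the random matrix model of Osborn [2]. Akemann, Osborn, Splittorff and Verbaarschot [1] obtained its unquenched spectral density by inserting $|\det(\mathcal D+z)|^{2n}$ into the partition function and taking the limit $n\to0$ of a Toda lattice equation. That equation was derived for integer $n$. Its limit involves the partition function at $n=-1$, which diverges logarithmically and has to be regularized.

The generating function, however, is a convergent integral for all complex $n$ with $\operatorname{Re}n>-1$. In this paper we ask what this function is. The question matters beyond the replica trick, because the dependence on $n$ encodes the distribution of the fermion determinant. For example, the value at $n=1/2$ is needed to say how severe the sign problem is with one flavor.

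For integer $n$ the microscopic partition functions are known from [1,3,4]. The replica limit was supported in [6] by comparison with the supersymmetric method, leaving aside the validity of the Toda equation at non-integer $n$. The average of $e^{2i\theta}$, with $\theta$ the phase of the determinant, was computed in [7,8]. Its higher moments were analyzed in chiral perturbation theory in [9]. There the odd moments of $e^{i\theta}$ were inferred by replica continuation for a mass outside the spectrum, and left undetermined for a mass inside it.

For non-chiral ensembles, a continuation in $n$ through Painlevé equations was introduced by Kanzieper [5]. Non-integer moments have since been treated rigorously for Ginibre matrices, truncated unitary matrices and normal matrices at strong non-Hermiticity [10–12], and for the elliptic ensemble with $n$ proportional to the matrix size [13]. We know of no such result for fixed non-integer $n$ at weak non-Hermiticity, which is the regime relevant to QCD. For the elliptic ensemble this case is named as future work in [13].

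We solve the problem for the chiral model. The key observation is that the $K$-Bessel function in the weight is the Green's function of $1-\partial\bar\partial$. As a result, the matrix of moments is a Toeplitz matrix minus a product of Hankel matrices, for any exponent $n$. We then extend the Geronimo–Case–Borodin–Okounkov formula [14] to such matrices; bordered versions of that formula for Toeplitz matrices appear in [15]. All statements concern the random matrix model. We do not prove universality for non-integer $n$.

Section II defines the generating function and section III evaluates it. The Toda equation and the poles are derived in section IV. Section V contains the microscopic limit and the applications. Two appendices give the evaluation of a bordered determinant and the convergence estimates.

## II. The random matrix model and its generating function

The Dirac operator is

$$\mathcal D=\begin{pmatrix}0&i\Phi+\mu\Psi\\ i\Phi^\dagger+\mu\Psi^\dagger&0\end{pmatrix},\qquad 0<\mu<1,\tag{1}$$

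where $\Phi$ and $\Psi$ are independent complex $(N+\nu)\times N$ matrices with weight $e^{-N\operatorname{Tr}X^\dagger X}$. It has $\nu\ge0$ zero modes and $N$ pairs of eigenvalues $\pm z_j$. For a valence mass $z$ and dynamical masses $m_1,\dots,m_{N_f}$ we put

$$\tau=\frac{1-\mu^2}{1+\mu^2},\quad \kappa=\frac{N(1+\mu^2)}{4\mu^2},\quad \lambda_j=-\kappa z_j^2,\quad v=\kappa z^2,\quad v_f=\kappa m_f^2 .\tag{2}$$

Then $\det(\mathcal D+z)=z^\nu\kappa^{-N}\chi(v)$ with $\chi(v)=\prod_j(\lambda_j+v)$. We drop the non-random factor.

By [2], the $\lambda_j$ have density proportional to $|\Delta(\lambda)|^2\prod_jw(\lambda_j)$, where $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$ and

$$w(\lambda)=\frac2\pi|\lambda|^\nu K_\nu(2|\lambda|)\,e^{\tau(\lambda+\bar\lambda)} .\tag{3}$$

The monic orthogonal polynomials of $w$ are rescaled Laguerre polynomials with squared norms $j!(j+\nu)!(1-\tau^2)^{-2j-\nu-1}$. Define

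$$D_N^n=\frac1{N!}\int|\Delta(\lambda)|^2\prod_{j=1}^N\Big[|\lambda_j+v|^{2n}\prod_{f=1}^{N_f}(\lambda_j+v_f)\,w(\lambda_j)\,d^2\lambda_j\Big].\tag{4}$$

The generating function of [1] is the quenched average

$$\mathcal Z_N^n=\Big\langle|\chi(v)|^{2n}\prod_f\chi(v_f)\Big\rangle=\frac{(1-\tau^2)^{N(N+\nu)}}{\prod_{j=0}^{N-1}j!(j+\nu)!}\,D_N^n .\tag{5}$$

It is holomorphic for $\operatorname{Re}n>-1$. We assume $v\neq0$ unless stated otherwise, and abbreviate

$$k=N_f+\nu,\qquad L=N+k,\qquad M=L+\nu,\qquad a=n-\nu,\qquad\sigma=n+L .$$

## III. The generating function as a Fredholm determinant

### A. Moments of the weight function

Let $e_\alpha(y)=y^\alpha/\Gamma(\alpha+1)$ and $w_0(\lambda)=\frac2\pi K_0(2|\lambda|)$, and write $[\eta^r]$ for the coefficient of $\eta^r$. If $d=\alpha-\beta$ is an integer, $e_\alpha(y)e_\beta(\bar y)$ is single valued. For $\operatorname{Re}(\alpha+\beta)>-2$ we claim that

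$$S_{\alpha\beta}(v)\equiv\int w_0(y-v)\,e_\alpha(y)e_\beta(\bar y)\,d^2y=[\eta^{d}]\,e^{v\eta+\bar v/\eta}-\sum_{m\ge1}e_{\alpha+m}(v)\,e_{\beta+m}(\bar v).\tag{6}$$

By analyticity and symmetry it suffices to take $\alpha,\beta$ large and $d\ge0$. Since $(1-\partial\bar\partial)w_0=\delta^2$, the function $S_{\alpha\beta}+\sum_{m\geq1} e_{\alpha+m}e_{\beta+m}$ is annihilated by $1-\partial\bar\partial$. It is regular at the origin and has angular dependence $e^{id\arg v}$. It is therefore a multiple of $[\eta^d]e^{v\eta+\bar v/\eta}=e^{id\arg v}I_d(2|v|)$.

Applying $\partial^d$ at $v=0$ shows that the multiple is $S_{\beta\beta}(0)$. This equals $1$ because $\int_0^\infty K_0(2r)r^{2\beta+1}dr=\Gamma(\beta+1)^2/4$, which proves (6).

### B. Reduction to a minor

Take $n>\nu$ real for now, and put $y=\lambda+v$. Let $q(y)=\prod_{f=1}^k(y-y_f)$, where $y_f=v-v_f$ for $f\le N_f$ and $y_f=v$ for the remaining $\nu$ indices.

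We use $|\lambda|^\nu K_\nu(2|\lambda|)=\lambda^\nu(-\partial_\lambda)^\nu K_0(2|\lambda|)$ and integrate by parts $\nu$ times. The boundary terms on $|\lambda|=\epsilon$ are $O(\epsilon^2\log\epsilon)$. With $\phi_j(y)=y^{n+j}e^{\tau y}$, Andréief's identity gives

$$D_N^n=e^{-N\tau(v+\bar v)}\det\big[(\phi_i,q\phi_j)\big]_{i,j=0}^{N-1},\qquad(\phi,F)=\int w_0(y-v)\,\phi(\bar y)\,\partial^\nu F(y)\,d^2y .\tag{7}$$

We evaluate the right hand side for arbitrary distinct $y_1,\dots,y_k$ and recover coinciding values by continuity.

To $F=\sum_{r\ge0}c_re_{n+r}$ we attach the series $b_F(\eta)=e^{\bar v\eta}\sum_rc_r\eta^r=\sum_r b_r\eta^r$. Introduce

$$g=(1-\tau\eta)^{-\sigma}e^{\bar v\eta},\qquad h=(1-\tau/\eta)^{-\sigma}e^{v/\eta},\qquad\pi_j=\eta^j(1-\tau\eta)^{L-1-j}.\tag{8}$$

The binomial series gives $b_{\phi_j}=\Gamma(n+j+1)\,g\pi_j$ for $j<L$. Conversely,

$$F(y)=y^n\sum_{r\ge0}b_r\,y^r\,\mathsf j_{n+r}(y\bar v),\qquad\mathsf j_\alpha(x)=\sum_{i\ge0}\frac{(-x)^i}{i!\,\Gamma(\alpha+i+1)}=x^{-\alpha/2}J_\alpha(2\sqrt x).\tag{9}$$

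Let $F$ lie in the span of $\phi_0,\dots,\phi_{L-1}$. Then $\partial^\nu F=\sum_r c_re_{a+r}$. Also $\phi_i=\sum_r\tilde c_re_{a+r}$, where

$$\tilde b(\eta)\equiv e^{v\eta}\sum_r\tilde c_r\eta^r=\Gamma(n+i+1)\,\eta^\nu\pi_i(\eta)\,h(1/\eta).$$

The coefficients $c_r,\tilde c_r$ are $O(\rho^r)$ for some $\rho<1$, and $w_0$ decays like $e^{-2|y|}$. We may therefore insert (6) term by term. Its first term gives $\sum_r\tilde b_rb_r$. Its second term, resummed as in (9), gives $\sum_{r,r'}\tilde b_r\mathcal J_{rr'}b_{r'}$, with

$$\mathcal J_{rr'}=(v\bar v)^a\sum_{m\ge1}\bar v^{\,r+m}v^{\,r'+m}\,\mathsf j_{a+r+m}(v\bar v)\,\mathsf j_{a+r'+m}(v\bar v),\qquad r,r'\ge0 .\tag{10}$$

Up to phases this is the discrete Bessel kernel $\sum_{m\ge1}J_{a+r+m}(2|v|)J_{a+r'+m}(2|v|)$. Its entries are $O(R^{-r-r'})$ for every $R$.

From now on we work in $L^2$ of the unit circle with basis $\eta^r$. Functions act by multiplication. The operators $P_+$, $P_-$ and $P$ project on the powers $r\ge0$, $r<0$ and $0\le r<M$, and $\mathcal J$ is extended by zero to negative indices. With $\langle b,b'\rangle=\sum_r b_rb'_r$ we have found

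$$(\phi_i,F)=\Gamma(n+i+1)\,\big\langle\eta^\nu\pi_i,\ \mathcal M\,(b_F/g)\big\rangle,\qquad\mathcal M=Ph(1-\mathcal J)gP .\tag{11}$$

Thus, in suitable bases, $D_N^n$ is a minor of the $M\times M$ matrix $\mathcal M$.

### C. The Fredholm determinant

With $\zeta=(\tau-\eta)/(1-\tau\eta)$ and principal branches, define

$$\psi=(-\eta)^M\frac gh=(-\eta)^{-a}\,\zeta^{\sigma}\,e^{\bar v\eta-v/\eta},\qquad\Pi=\psi P_+\psi^{-1},\qquad\mathcal K=\Pi P_-+(1-\Pi)\mathcal J .\tag{12}$$

The function $\psi$ is holomorphic off $[0,\tau]\cup[1/\tau,\infty)$. Hence the Hankel operator $P_+\psi^{-1}P_-$ is trace class, and so is $\mathcal K$.

The formula of [14], applied to the Toeplitz matrix $T=PhgP$, states that

$$\det T=E\det(1-P_+\psi^{-1}P_-\psi P_+)=E\det(1-\Pi P_-).$$

Here $E$ is the Szegő constant,

$$E=\exp\sum_{m\ge1}m(\log g)_m(\log h)_{-m}=(1-\tau^2)^{-\sigma^2}e^{\sigma\tau(v+\bar v)+v\bar v}.$$

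We need the following extension. For every trace class operator $X$ with $X=XP_+$,

$$\det\big(Ph(1-X)gP\big)=E\det\big(1-\Pi P_--(1-\Pi)X\big).\tag{13}$$

For real $n$ we have $hg=|g|^2$ on the circle, so $T$ and $1-\Pi P_-$ are invertible. Let $f'=(1-\Pi P_-)^{-1}(1-\Pi)f$. Since $1-\Pi P_-=\Pi P_++(1-\Pi)$, this means

$$\Pi P_+f'=0,\qquad(1-\Pi)(f'-f)=0 .$$

The kernel of $\Pi$ is $g\eta^M\operatorname{ran}P_-$. The first equation therefore says that $P_+f'=g\pi$ for a polynomial $\pi$ of degree less than $M$. Because $Ph\Pi=0$ and $PhP_-=0$, the second gives $T\pi=Phf$. Hence

$$P_+(1-\Pi P_-)^{-1}(1-\Pi)=gT^{-1}Ph .$$

The right hand side of (13) is then $\det T\,\det(1-T^{-1}PhXgP)$, which is the left hand side.

The minor is selected by $p=k+\nu$ extra columns and rows,

$$U=\big((1-\Pi)\eta^0,\dots,(1-\Pi)\eta^{\nu-1},\,u_k,\dots,u_1\big),\qquad V=(W_1,\dots,W_k,\,V_\nu,\dots,V_1)^{T},\tag{14}$$

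where

$$u_l=\frac{\psi}{(\eta-\tau)^{l}},\qquad W_fb=\sum_{r\ge0}b_r\,y_f^r\,\mathsf j_{n+r}(y_f\bar v),\qquad V_lb=[\eta^{-l}]\,\psi^{-1}P_+b .$$

We set

$$\mathcal F=\frac1{\Delta(y_1,\dots,y_k)}\det\begin{pmatrix}1-\mathcal K&U\\V&0\end{pmatrix}.\tag{15}$$

For $N_f=\nu=0$ this is simply $\det(1-\mathcal K)$. The determinant is antisymmetric in the $y_f$, so $\mathcal F$ is entire in them. It is also entire in $n$, and locally holomorphic in $v$ and $\bar v$ taken as independent variables.

Note that $\Pi U=0$ and $V=VP_+$. Taking $X=\mathcal J+\epsilon UV$ in (13) and comparing coefficients of $\epsilon^p$ gives

$$\det\begin{pmatrix}\mathcal M&PhU\\VgP&0\end{pmatrix}=E\,\Delta(y)\,\mathcal F .\tag{16}$$

Appendix A expresses the left hand side through the determinant in (7). The outcome is

$$\boxed{\;D_N^n=\frac{\prod_{j=1}^{N+k}\Gamma(n+j)\,\prod_{j=1}^N\Gamma(n+j)}{(1-\tau^2)^{(N+n)(N+n+k)}}\;e^{|v|^2+\tau\left(nv+n\bar v+\sum_fv_f\right)}\,\mathcal F\;}\tag{17}$$

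This is our main result at finite $N$. By analyticity it holds for all $\operatorname{Re}n>-1$, all $v\ne0$ and all complex $v_f$. It continues $D_N^n$ to a meromorphic function of $n$, with poles only at negative integers.

## IV. The Toda lattice equation for complex replica number

Let $\partial=\partial_v$, with $\tau$ and the $v_f$ fixed, and put

$$\Omega_\alpha=\int e_{\alpha-1}(\lambda+v)\,e_{\alpha-1}(\bar\lambda+\bar v)\prod_f(\lambda+v_f)\,w(\lambda)\,d^2\lambda=\frac{D_1^{\alpha-1}}{\Gamma(\alpha)^2}.$$

For large $\operatorname{Re}\alpha$, each derivative lowers the index of one factor $e$. Andréief's identity then gives

$$\omega_m\equiv\det\big[\partial^i\bar\partial^j\Omega_\alpha\big]_{i,j=0}^{m-1}=\frac{D_m^{\alpha-m}}{\prod_{j=0}^{m-1}\Gamma(\alpha-j)^2},\tag{18}$$

and by (17) this persists for all $\alpha$. Unlike the determinant used in [1], this one has size $N$, not $n$, so $n$ need not be an integer. Sylvester's identity $\omega_N\partial\bar\partial\omega_N-\partial\omega_N\bar\partial\omega_N=\omega_{N-1}\omega_{N+1}$ at $\alpha=N+n$ yields

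$$D_N^n\,\partial\bar\partial D_N^n-\partial D_N^n\,\bar\partial D_N^n=n^2\,D_{N-1}^{n+1}\,D_{N+1}^{n-1}.\tag{19}$$

This is an identity of meromorphic functions of $n$. The coefficient is $n^2$, whereas the replica limit in [1] requires a coefficient $n$. The two are reconciled by a pole of $D^{n-1}_{N+1}$, which we now compute.

Take $\alpha=N+\epsilon$. At $\epsilon=0$, $\Omega_\alpha$ is a polynomial of degree less than $N$ in each of $v$ and $\bar v$. Entries of (18) with $i\ge N$ or $j\ge N$ are therefore $O(\epsilon)$. Since $\epsilon|y|^{2\epsilon-2}\to\pi\delta^2(y)$,

$$\partial^N\bar\partial^N\Omega_{N+\epsilon}=\Omega_\epsilon=\epsilon B+O(\epsilon^2),\qquad B(v)=\pi\,w(-v)\prod_f(v_f-v).$$

The left hand side is jointly holomorphic in $\epsilon,v,\bar v$, so this expansion can be differentiated. It follows that $\omega_{N+\ell}=\epsilon^\ell\,\omega_N\det[\partial^i\bar\partial^jB]_{i,j<\ell}+O(\epsilon^{\ell+1})$. With $\Gamma(\epsilon-j)^2\sim(j!\,\epsilon)^{-2}$ we obtain, for every $\ell\ge1$,

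$$\lim_{\epsilon\to0}\epsilon^\ell D_{N+\ell}^{\,\epsilon-\ell}=D_N^0\,\det\Big[\frac{\partial^i\bar\partial^jB}{i!\,j!}\Big]_{i,j=0}^{\ell-1}.\tag{20}$$

The pole at $n=-\ell$ thus has order at most $\ell$. For $\ell=1$ the residue is the weight function times a fermionic partition function. This is the factorization found in [1] for the coefficient of the logarithmic divergence.

## V. Results and explicit examples

### A. The microscopic limit

We let $N\to\infty$ with $N(1-\tau^2)\to t\in(0,\infty)$ and with $v,v_f$ fixed. In the variables $\hat z=z\Sigma V$ and $\hat\mu^2=\mu^2F_\pi^2V$ of [1], where $V$ is the volume, $t=2\hat\mu^2$ and $v=\hat z^2/8\hat\mu^2$. In (12) the matrix size enters only through $\zeta^\sigma$, and

$$\psi\to(-\eta)^{-a}\exp\Big(-\frac t2\,\frac{1+\eta}{1-\eta}+\bar v\eta-\frac v\eta\Big).\tag{21}$$

The columns $u_l$ do not remain square integrable. We therefore subtract the first block column of (15), multiplied by $U$, from the second:

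$$\mathcal F=\frac1{\Delta(y)}\det\begin{pmatrix}1-\mathcal K&\mathcal KU\\V&-VU\end{pmatrix}.\tag{22}$$

Appendix B defines all entries of (22) at $\tau=1$, with $\psi$ given by (21), and proves that they converge in trace norm. We call the limit $\mathcal F_\infty$.

Let $G$ be the Barnes function, which satisfies $G(N+x+1)/G(N+1)\sim(2\pi)^{x/2}(N/e)^{Nx}N^{x^2/2}$ locally uniformly in $x$. Put

$$s=2n+N_f,\qquad A_N=\sqrt{2\pi}\,N^\nu\Big(\frac{N}{e(1-\tau^2)}\Big)^{N}.$$

From (5) and (17) we obtain the microscopic generating function,

$$\boxed{\;\lim_{N\to\infty}\frac{\mathcal Z_N^n}{A_N^s\,N^{s^2/2}}=Z_n\equiv\frac{G(\nu+1)}{G(n+1)^2}\;t^{-n(n+k)}\,e^{|v|^2+n(v+\bar v)+\sum_fv_f}\,\mathcal F_\infty\;}\tag{23}$$

The convergence is locally uniform in $n\in\mathbb C\setminus\{-1,-2,\dots\}$, $v\ne0$ and $v_f\in\mathbb C$. It holds for all derivatives in $v$ and $\bar v$ as well.

As a check, take $n=1$, $k=0$ and $v\to0$. Then $\mathcal J\to0$, and $\psi$ has a single negative Fourier mode, with coefficient $-e^{-t/2}$. This gives $Z_1=(1-e^{-t})/t$, in agreement with the known result $2\int_0^1xe^{-tx^2}|I_0(\hat zx)|^2dx$ of [3] at $\hat z=0$.

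### B. The replica limit

The prefactor in (17) is $G(n+1)^{-2}$ times a function of $N+n$. This function cancels from (19) and (20), so both equations pass to the limit; at the poles we use Cauchy's formula. With $\tau=1$ in $B$,

$$Z_n\,\partial\bar\partial Z_n-\partial Z_n\,\bar\partial Z_n=n^2t^2\,Z_{n+1}Z_{n-1},\tag{24}$$

$$\lim_{\epsilon\to0}\epsilon^\ell Z_{\epsilon-\ell}=t^{\ell(k-\ell)}\,Z_0\det\Big[\frac{\partial^i\bar\partial^jB}{i!\,j!}\Big]_{i,j=0}^{\ell-1}.\tag{25}$$

For $N_f=0$ the residue at $n=-1$ is

$$\hat\mu^{-2}\,|\hat z/2|^{2\nu}\,K_\nu\Big(\frac{|\hat z|^2}{4\hat\mu^2}\Big)\,e^{-\operatorname{Re}(\hat z^2)/4\hat\mu^2}.$$

Up to a factor $4^{-\nu}$, this is the regularized bosonic partition function of [1]. If $Z_0\neq0$, it follows that

$$\lim_{n\to0}\frac1{\pi n}\,\partial\bar\partial\log Z_n=\frac{t^{k+1}}{\pi}\,B\,\frac{Z_1}{Z_0}.\tag{26}$$

By (4), the eigenvalue density at $\lambda=-v$ is $BD_{N-1}^1/(\pi D_N^0)$, and its microscopic limit is (26). The replica limit therefore gives the correct density, and it commutes with $N\to\infty$.

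### C. The distribution of the fermion determinant

Let $z=m>0$ and write $\chi(v)=|\chi|e^{i\theta}$, so that $\theta$ is the phase of $\det(\mathcal D+m)$. For an integer $j\ge0$, let $\Phi_j(s)$ be $Z_{(s-j)/2}$ evaluated with $N_f=j$ and all $v_f=v$.

The average $\langle|\chi|^se^{ij\theta}\rangle=\langle|\chi|^{s-j}\chi^j\rangle$ is holomorphic for $\operatorname{Re}s>-2$, so it coincides there with the continuation (17). It is even in $j$ by the symmetry $\lambda\to\bar\lambda$. Hence, for every integer $j$,

$$\frac{\langle|\chi|^se^{ij\theta}\rangle}{A_N^s\,N^{s^2/2}}\to\Phi_{|j|}(s),\qquad\operatorname{Re}s>-2 ,\tag{27}$$

locally uniformly. Points where $(s-|j|)/2$ is a negative integer are covered by the maximum principle.

Now fix a real $s>-2$ with $\Phi_0(s)\ne0$, and weight the ensemble by $|\chi|^s$. Use (27) at $s+i\xi/\sqrt{\log N}$ and apply Lévy's continuity theorem. We find that

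$$\frac{\log|\chi/A_N|-s\log N}{\sqrt{\log N}}\qquad\text{and}\qquad\theta$$

**converge jointly to independent random variables. The first is a standard Gaussian, and the second has Fourier coefficients $\Phi_{|j|}(s)/\Phi_0(s)$.** This includes the odd moments of the phase, and it holds whether the mass is inside or outside the spectrum.

Since $\Phi_0$ is holomorphic and $\Phi_0(0)=1$, the condition $\Phi_0(s)\neq0$ excludes at most a discrete set. It holds for every integer $s\ge0$. Indeed, by the formula of [1] for products of fermion determinants, $\langle\chi^s\rangle$ is $(\tau/(1-\tau^2))^{Ns}$ times the corresponding average in the Hermitian Laguerre ensemble. That average increases with $v$ and equals $\prod_{i=1}^N\Gamma(i+\nu+s)/\Gamma(i+\nu)$ at $v=0$. Therefore

$$\Phi_0(s)\ge\Phi_s(s)\ge e^{-st/2}\,\frac{G(\nu+1)}{G(\nu+s+1)}>0 .$$

### D. The sign problem for one flavor

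Take $\nu=0$ and $\hat m=m\Sigma V>0$. The average $\langle\chi\rangle$ is a Laguerre polynomial [1], which gives $\Phi_1(1)=e^{-\hat\mu^2}I_0(\hat m)$. The average phase factor in the phase quenched one-flavor theory is thus

$$\lim_{N\to\infty}\frac{\langle\chi\rangle}{\langle|\chi|\rangle}=G(3/2)^2\,(2\hat\mu^2)^{1/4}\,\frac{e^{-\hat\mu^2-v-v^2}\,I_0(\hat m)}{\det(1-\mathcal K)},\qquad v=\frac{\hat m^2}{8\hat\mu^2},\tag{28}$$

where $\mathcal K$ is built from (10) and (21) with $a=1/2$.

As $\hat\mu\to\infty$ at fixed $\hat m$, we have $v\to0$ and $\mathcal J\to0$. By Appendix B also $\Pi P_-\to0$ in trace norm. The ratio (28) is therefore asymptotic to

$$G(3/2)^2\,(2\hat\mu^2)^{1/4}\,e^{-\hat\mu^2}\,I_0(\hat m).\tag{29}$$

### E. Massless quarks and the Ising model

For $\nu=0$ and $v=0$ the determinant simplifies. Let $d=\alpha-\beta$ be an integer, with $\alpha,\beta$ large. By (6), the $w_0$-integral of $\sum c_re_{\alpha+r}(y)$ against $\sum\tilde c_re_{\beta+r}(\bar y)$ is $[\eta^0]\,\eta^dc(\eta)\tilde c(1/\eta)$, where $c(\eta)=\sum c_r\eta^r$ and likewise for $\tilde c$.

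The function $e_{\alpha+j}(y)e^{\tau y}$ has $c(\eta)=\eta^j(1-\tau\eta)^{-\alpha-j-1}$. Since $\zeta=\tau-(1-\tau^2)\eta/(1-\tau\eta)$, the series $\zeta^j(1-\tau\eta)^{-\alpha-1}$ are triangular combinations of these, with diagonal entries $(\tau^2-1)^j$. We pass to this basis on both sides and take $\zeta$ as the integration variable, using

$$1-\tau\eta=\frac{1-\tau^2}{1-\tau\zeta},\qquad\eta=-\zeta\,\frac{1-\tau/\zeta}{1-\tau\zeta},\qquad\frac{|d\eta|}{|1-\tau\eta|^2}=\frac{|d\zeta|}{1-\tau^2}.$$

With $T_N[\varphi]$ the $N\times N$ Toeplitz matrix of $\varphi$, the result is

$$\langle\chi^\alpha\bar\chi^\beta\rangle=\frac{\det T_N\big[(-\zeta)^{d}(1-\tau\zeta)^\beta(1-\tau/\zeta)^\alpha\big]}{(1-\tau^2)^{N(\alpha+\beta)}}\prod_{j=1}^N\frac{\Gamma(j+\alpha)\Gamma(j+\beta)}{\Gamma(j)^2}.\tag{30}$$

By analyticity this holds for $\operatorname{Re}(\alpha+\beta)>-2$.

Consider the square lattice Ising model with coupling $K$ and $\sinh^22K=\tau\le1$. Its diagonal spin correlation is [16]

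$$C_N(\tau)=\langle\sigma_{0,0}\sigma_{N,N}\rangle=\det T_N\big[-\zeta^{-1}(1-\tau\zeta)^{1/2}(1-\tau/\zeta)^{-1/2}\big].$$

At the critical point, $C_N(1)=\prod_{j=1}^N\Gamma(j)^2/[\Gamma(j+\frac12)\Gamma(j-\frac12)]$. Both factors occur in (30) at $\beta=-\alpha=1/2$. For every $N$, the quenched average phase factor of $\det\mathcal D$ is therefore

$$\boxed{\;\langle e^{i\theta}\rangle=\frac{C_N(\tau)}{C_N(1)},\qquad\tau=\frac{1-\mu^2}{1+\mu^2}\;}\tag{31}$$

The matrix size is the separation of the spins, and the chemical potential measures the distance from the Curie point. The microscopic limit $N(1-\tau)\to\hat\mu^2$ is the Ising scaling limit of [17].

## VI. Conclusions

For Osborn's model we have computed the generating function of the Dirac spectrum as a meromorphic function of the replica number, at finite $N$ and in the microscopic limit. The fermionic partition functions are its values at nonnegative integers, and the regularized bosonic one is a residue. The Toda lattice equation holds for complex $n$. The same function determines the limiting distribution of the fermion determinant.

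The derivation relies on the Gaussian weight through (6). Whether (23) is universal for non-integer $n$, where no chiral Lagrangian is available, remains open.

## Appendix A. The bordered determinant

We evaluate the left hand side of (16) in adapted bases of the polynomials of degree less than $M$.

- The rows are indexed by $1,\dots,\eta^{\nu-1},\ \eta^\nu\pi_0,\dots,\eta^\nu\pi_{L-1}$. This basis has determinant $1$.
- The columns are indexed by $b_F/g$ for $F=\phi_0,\dots,\phi_{k-1},\,q\phi_0,\dots,q\phi_{N-1}$, followed by $\eta^L,\dots,\eta^{M-1}$. This basis has determinant $\prod_{j=1}^{L}\Gamma(n+j)$.

Consider first $PhU$. For $i<\nu$, the polynomial $Ph(1-\Pi)\eta^i=Ph\eta^i$ is monic of degree $i$. For the other columns, $hu_l=(-\eta)^Mg\,(\eta-\tau)^{-l}$ gives

$$\langle\eta^\nu\pi_i,Phu_l\rangle=(-1)^M\operatorname*{Res}_{\eta=\tau}\,g(\eta)\,(\eta-\tau)^{L-1-i-l}.$$

This vanishes for $i<L-l$ and equals $(-1)^Mg(\tau)$ for $i=L-l$. So $PhU$ vanishes on the $N$ rows $\eta^\nu\pi_i$ with $i<N$. Its remaining $p$ rows are block triangular with determinant $(-1)^{kM}g(\tau)^k$.

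Next consider $VgP$. By (9), $W_fb_F=y_f^{-n}F(y_f)$. This is zero for $F=q\phi_j$ and equals $y_f^je^{\tau y_f}$ for $F=\phi_j$. Moreover $V_l\,g\pi=(-1)^M[\eta^{M-l}]\,h\pi$, which is zero if $\deg\pi<M-l$ and equals $(-1)^M$ for $\pi=\eta^{M-l}$. Every $b_F/g$ has degree less than $L$. So $VgP$ vanishes on the $N$ columns $q\phi_j$. Its remaining $p$ columns have determinant $(-1)^{\nu M}\Delta(y)\,e^{\tau\sum_f y_f}$.

In the Laplace expansion only one minor of $\mathcal M$ survives, and by (11) it equals $\det[(\phi_i,q\phi_j)]/\prod_{j=1}^N\Gamma(n+j)$. The borders contribute the sign $(-1)^p$, and the position of the minor contributes $(-1)^{pN}$. Together with $(-1)^{pM}$ and $M=N+p$, the total sign is $+1$. Hence

$$\det\big[(\phi_i,q\phi_j)\big]=\prod_{j=1}^L\Gamma(n+j)\prod_{j=1}^N\Gamma(n+j)\;\frac{E\,\mathcal F}{g(\tau)^k\,e^{\tau\sum_{f=1}^k y_f}} .$$

Inserting $g(\tau)=(1-\tau^2)^{-\sigma}e^{\tau\bar v}$ and $\sum_{f=1}^ky_f=kv-\sum_fv_f$, and using (7), we obtain (17).

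## Appendix B. Convergence in the microscopic limit

We let $n,v,\bar v,y_f$ vary along convergent sequences, with $v$ and $\bar v$ independent. This yields locally uniform convergence. Cauchy's formula then takes care of derivatives and of the division by $\Delta(y)$.

**On the unit circle.** Here $\psi^{\pm1}$ are uniformly bounded, because $|\zeta|=1$, $\sigma-a$ is an integer and $\operatorname{Im}a$ is bounded. They converge pointwise for $\eta\ne1$. Hence $\psi^{\pm1}$ and $\Pi$ converge strongly. The rows of $V$ and the first $\nu$ columns of $U$ converge in norm. Since $\mathcal J$ converges in trace norm, so does $(1-\Pi)\mathcal J$.

**A contour.** Let $\mathcal C$ consist of the segments from $1$ to $2\pm i$ and the arc of $|\gamma|=\sqrt5$ that joins their ends through $-\sqrt5$. All contours are oriented counterclockwise. With $\delta=|\gamma-1|$ we have $|\gamma|^2-1\ge c\,\delta$ on $\mathcal C$. At $\eta=\gamma/\tau$,

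$$\zeta=\frac1\tau\Big(1+\frac{1-\tau^2}{\gamma-1}\Big).$$

So $|\zeta|\ge1$ on the arc, and $|\zeta|\ge1+(1-\tau^2)/(\sqrt2\,\delta)$ on the segments. For large $N$ we have $\operatorname{Re}\sigma\ge\lceil N/2\rceil$, and the binomial theorem gives $|\zeta^{-\sigma}|\le C_m\delta^m$ for each fixed $m$. Since $\zeta(1/\eta)=1/\zeta(\eta)$,

$$|\psi^{-1}(\gamma/\tau)|+|\psi(\tau/\gamma)|\le C_m\,\delta^m ,\tag{B1}$$

uniformly in large $N$. For $\gamma\neq1$ both functions converge to their values given by (21).

**The Hankel operator.** Deforming the unit circle to $\mathcal C/\tau$, the matrix of $P_+\psi^{-1}P_-$ is

$$\oint_{\mathcal C/\tau}\psi^{-1}(\eta)\,\big(\eta^{-i-j-2}\big)_{i,j\ge0}\,\frac{d\eta}{2\pi i}.$$

The rank one matrix in the integrand has trace norm $(|\eta|^2-1)^{-1}\le C/\delta$. By (B1) and dominated convergence, the integral converges in trace norm. Therefore so do $\Pi P_-$ and $\mathcal K$.

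At $\tau=1$ we have $|\psi^{-1}|\le Ce^{-ct/\delta}$ on $\mathcal C$. The same integral then shows that $\Pi P_-\to0$ in trace norm as $t\to\infty$, uniformly for bounded $v$.

**The columns $u_l$.** Their Fourier coefficients are

$$(u_l)_r=\oint_{\tau/\mathcal C}\frac{\psi(\eta)}{(\eta-\tau)^l}\,\eta^{-r-1}\frac{d\eta}{2\pi i},$$

and we take this as the definition at $\tau=1$. On this contour $|\eta-\tau|\ge c\,\delta$, $|\eta|>1/3$ and $\|(\eta^j)_{j\ge0}\|\le C\delta^{-1/2}$. By (B1), $P_-u_l$ converges in norm. The coefficients with $r\ge0$ converge and are bounded by $C\,3^r$. The entries of $\mathcal J$ and $W_f$ decay faster than any exponential, so $\mathcal Ju_l$ and $W_fu_l$ converge. The remaining entries of (22) are

$$\mathcal Ku_l=\Pi P_-u_l+(1-\Pi)\mathcal Ju_l,\qquad V_iu_l=[\eta^{-i}]\big((\eta-\tau)^{-l}-\psi^{-1}P_-u_l\big),$$

with $(\eta-\tau)^{-l}$ expanded in powers of $1/\eta$. These expressions define the entries at $\tau=1$, and they converge.

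The operator in (22) minus the identity thus converges in trace norm, and its determinant converges.
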